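\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{\textbf{Semantic Embeddings in Semilattices\\ without Full Crossing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A problem can be handed to an algebra by writing its rules as inequalities and negated inequalities in a semilattice with finitely many constants. Martin-Maroto and de Polavieja showed that, once such an embedding is extended with context constants, each solution has an irreducible model made of non-redundant atoms of a single semilattice, the freest model of the extended embedding. Their argument follows the atoms through a sequence of full crossings. Here we give a short proof from the definitions, with no crossing and no induction. It rests on the fact that the redundancy of an atom depends only on the atoms it contains. We prove the result both in the sense of the original proof, where the model satisfies the inequalities chosen by the solution, and for models that also refute the inequalities not chosen. In the second case irreducibility must take those refutations into account, as a small example shows.
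\end{abstract}

\section{Introduction}

A presentation describes an algebra by listing generators and relations. If we may also demand that some relations fail, the list can serve as the statement of a problem, and the algebras that comply with it as candidate answers. The semantic embeddings of Martin-Maroto and de Polavieja \cite{SE} are statements of this kind, written in a semilattice. They can express Sudoku, queens and Hamiltonian path problems, and they are the input of Algebraic Machine Learning \cite{AML,Decomposition}.

A finite semilattice can be described by certain sets of generators, called its atoms \cite{FAS}. Those that are not unions of smaller ones are called non-redundant. The main result of \cite{SE} is that, for a suitable embedding, the non-redundant atoms of the freest model suffice to assemble all the solutions. It has two halves. Theorem 22 of \cite{SE} extends any embedding to a \emph{tight} one, in which imposing a solution creates no new non-redundant atom. Theorem 24 then finds, for each solution of a tight embedding with a positive scope sentence, an irreducible model made of those atoms.

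Most of the work is in the first half. In \cite{SE} the freest models are computed by the full crossing algorithm, one inequality at a time. Lemma 10.1 there carries non-redundancy through a triangular array of intermediate models, and the proof also draws on the theorems of \cite{FAS} about crossing, restriction and joins. We know of no other proof; the later papers \cite{Decomposition,Baselines} refer back to \cite{SE} for the theory of embeddings.

Here we never compute a freest model. Its atoms are the sets that pass one test for each defining inequality, so two freest models can be compared by comparing the tests. The extension adds an inequality $a\leq b\odot g$, with $g$ a new constant, for each inequality $a\leq b$ that a solution may choose. On sets that avoid $g$ these two inequalities impose the same test. A subset of such a set also avoids $g$, so redundancy is the same in both cases. This observation replaces the array of models. The remaining claims about the extension all follow from giving the new constants a large enough value. We prove both halves in this way without using any theorem of \cite{SE} or \cite{FAS}.

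One point in the statement needs care. The proof of theorem 24 in \cite{SE} takes a model of a solution to be a model of the embedding that satisfies the inequalities chosen by the solution, and we prove the theorem with that meaning. Definition 2.6 of \cite{SE} asks in addition that the inequalities not chosen fail. With this second meaning theorem 24 would be false. We show that it holds, for every scope sentence, if these failures are counted among the requirements with respect to which the model is irreducible.

The ingredients have a history. Context constants, and the last step of discarding unneeded atoms, are taken from \cite{SE}. Our prerequisites are standard facts about closure systems, read through complements. Semilattice relations act as implications \cite[section 3]{SemegniWild}, atoms are complements of closed sets, and non-redundant atoms are complements of meet-irreducible closed sets \cite[section 3.6]{Wild}, the characteristic models of Horn logic \cite{Khardon}. Switching a clause on and off with a new variable is familiar from incremental satisfiability solving \cite{EenSorensson}. What we add is the direct comparison of atoms in theorem \ref{extension} and the distinction between the two meanings.

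The paper is laid out as follows. Section \ref{definitions} contains the definitions and section \ref{example} illustrates them. Section \ref{prerequisites} proves the two facts about atoms that we need. Section \ref{theorems} proves the main result, and section \ref{context} shows that the same proof allows context constants to be shared.

\section{Definitions}\label{definitions}

The notions in this section come from \cite{SE,FAS}. A semilattice has one associative, commutative and idempotent operation $\odot$, and $a\leq b$ means $a\odot b=b$. Let $C$ be a finite non-empty set of constants. A \emph{term} over $C$ is a sum of constants under $\odot$, and we identify it with the non-empty subset of $C$ that it mentions. For terms $a$ and $b$, the sentence $a\leq b$ is a \emph{positive duple} and $a\not\leq b$ is a \emph{negative duple}.

A \emph{model} is a semilattice in which the constants have been given values, and $\vdash$ denotes consequence in all models. A model is \emph{over} $C$ if $C$ generates it. Models over $C$ that satisfy the same duples are isomorphic, and we treat them as equal. For a set $T$ of positive duples, the \emph{freest model} $F_C(T)$ is the semilattice with generators $C$ and relations $T$. It satisfies a positive duple $r$ exactly when $T\vdash r$.

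\begin{definition}
An \emph{atom} is a non-empty subset of $C$. A set of constants \emph{discriminates} a duple, of either sign, if it meets the left-hand side and is disjoint from the right-hand side. It \emph{respects} a set of positive duples if it discriminates none of them.
\end{definition}

A set $A$ of atoms \emph{spawns} a model $[A]$ over $C$. The value of a term $t$ is $\{\phi\in A:\phi\cap t\neq\emptyset\}$ and $\odot$ is union. Thus
\begin{equation}\label{order}
[A]\models a\leq b \iff \text{no atom in $A$ discriminates $a\leq b$}.
\end{equation}
The axioms of \cite{FAS} also require every constant to belong to some atom. This is arranged by adjoining the \emph{zero atom}, the set $C$ itself, which discriminates nothing. As in \cite{SE}, it may be adjoined whenever needed. We neither list it nor count it.

\begin{definition}
An \emph{atom of} a model $M$ over $C$ is an atom that respects the positive duples true in $M$. It is \emph{redundant} in $M$ if it is a union of strictly smaller atoms of $M$, and \emph{non-redundant} otherwise.
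\end{definition}

\begin{definition}
Let $U$ be a set of duples. An \emph{irreducible model} of $U$ is a model $[A]$ of $U$ such that the members of $A$ are non-redundant in $[A]$ and no proper subset of $A$ spawns a model of $U$.
\end{definition}

\begin{definition}
An \emph{embedding} $(C,R,\Xi)$ with \emph{interpretation} $(Q,\Phi,\Gamma)$ consists of sets of constants $Q\subseteq C$, a set $R=R^+\cup R^-$ of positive and negative duples over $C$, a sentence $\Phi$ over $Q$ describing the problem, a set $\Gamma$ of positive duples over $Q$, and a Boolean combination $\Xi$ of members of $\Gamma$, such that
\[
R\cup\{\Xi\}\vdash\Phi\qquad\text{and}\qquad\Phi\vdash\Xi .
\]
We call $\Xi$ the \emph{scope sentence}. It is \emph{positive} if it is a conjunction of disjunctions of members of $\Gamma$.
\end{definition}

\begin{definition}
For $S\subseteq\Gamma$ let $\gamma_S=S\cup\{\neg\sigma:\sigma\in\Gamma-S\}$. The set $S$ is a \emph{solution} if $\gamma_S\vdash\Xi$ and $R\cup\gamma_S$ has a model. The freest model of the embedding is $F=F_C(R^+)$, and the \emph{freest solution model} is $F_S=F_C(R^+\cup S)$.
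\end{definition}

The two meanings of ``a model of the solution $S$'' mentioned in the introduction are a model of $R\cup S$ and a model of $R\cup\gamma_S$. Theorem \ref{irreducible} deals with both.

\subsection{Four kinds of embeddings}

\begin{definition}
An embedding is \emph{concise} if, for each solution $S$, the sets $R\cup\gamma_S$ and $\gamma_S$ entail the same positive duples over $Q$. It is \emph{complete} if $R$ entails each positive duple over $Q$ that follows from $\gamma_S$ for all solutions $S$.
\end{definition}

\begin{definition}
An embedding is \emph{tight} if, for each solution $S$, the non-redundant atoms of $F_S$ are non-redundant atoms of $F$. It is \emph{explicit} if, for each solution $S$, there is a set $K$ with $Q\subseteq K\subseteq C$ such that $F_S$ is spawned by the atoms of $F$ contained in $K$ together with the singletons $\{c\}$, $c\in C-K$.
\end{definition}

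In \cite{SE} the last condition is written $F_S=F^{\vee K}\oplus F_{C-K}(\emptyset)$. The atoms inside $K$ spawn the \emph{grounded model} $F^{\vee K}$, and the singletons spawn the free semilattice on $C-K$. Theorem \ref{extension} makes any embedding tight and explicit.

\section{A small example}\label{example}

Let the problem be to make two constants comparable:
\[
Q=\{a,b\},\qquad \Gamma=\{a\leq b,\ b\leq a\},\qquad \Phi=\Xi=(a\leq b)\vee(b\leq a).
\]
Its solutions are $S_1=\{a\leq b\}$, $S_2=\{b\leq a\}$ and $S_3=\Gamma$. We write $ab$ for the atom $\{a,b\}$, and describe each model by its non-redundant atoms, which can be read from theorem \ref{atoms}.

\medskip
\underline{First embedding}: take $C=Q$ and $R=\emptyset$. Then $F=[a,b]$ and $F_{S_1}=[b,ab]$. The atom $ab$ is redundant in $F$, so the embedding is not tight.

\medskip
\underline{Second embedding}: add constants $g,h$ and take $R=\{a\leq b\odot g,\ b\leq a\odot h\}$. Now
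\begin{align*}
F&=[g,h,ag,bh,ab], & F_{S_1}&=[g,h,bh,ab],\\
F_{S_2}&=[g,h,ag,ab], & F_{S_3}&=[g,h,ab],
\end{align*}
and the embedding is tight. The list for $S_1$ consists of $g$ itself and of the atoms in the list for $F$ that avoid $g$. We will see that this pattern is general.

The model $[bh]$ is an irreducible model of $R\cup\gamma_{S_1}$. However, since $R^-$ is empty, the only irreducible model of $R$ is the one-element semilattice, which satisfies $S_1$ but not $\gamma_{S_1}$. So even for a tight embedding with a positive scope sentence, \emph{there may be no irreducible model of $R$ that satisfies $\gamma_S$}.

The convention on the zero atom is not the cause. Keep $\Gamma$ and take $C=Q$, $R=\{a\leq b\}$ and $\Phi=\Xi=(a\leq b)$. This embedding is also tight. The only model of $\gamma_{S_1}$ over $C$ is $[b,ab]$, and its atom $ab$ alone covers $C$ and spawns a model of $R$.

\section{Prerequisites}\label{prerequisites}

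\begin{theorem}\label{atoms}
Let $T$ be a set of positive duples over $C$ and $M$ a model over $C$.\\
i) The atoms of $F_C(T)$ are exactly the atoms that respect $T$.\\
ii) Each negative duple true in $M$ is discriminated by a non-redundant atom of $M$. Hence any set of atoms of $M$ that includes the non-redundant ones spawns $M$.
\end{theorem}

\begin{proof}
(i) An atom of $F_C(T)$ respects $T$ because $T$ is true in $F_C(T)$. Conversely, if $\phi$ respects $T$ then $[\{\phi\}]\models T$ by \eqref{order}. So $[\{\phi\}]$ satisfies all the positive consequences of $T$, and $\phi$ respects them.

(ii) Let $M\models a\not\leq b$ and put $\psi=\{c\in C: M\models c\not\leq b\}$. A term $t$ is disjoint from $\psi$ exactly when $M\models t\leq b$. Therefore $\psi$ discriminates $a\not\leq b$ and, by transitivity of $\leq$, is an atom of $M$. Choose a smallest atom $\phi$ of $M$ that discriminates $a\not\leq b$. If $\phi$ were a union of smaller atoms of $M$, one of them would meet $a$ and none would meet $b$, contrary to this choice. So $\phi$ is non-redundant. The last sentence follows from \eqref{order}.
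\end{proof}

\section{Theorems}\label{theorems}

We begin with theorem 22 of \cite{SE}. A superscript $E$ marks the objects that belong to the extended embedding.

\begin{theorem}\label{extension}
Let $(C,R,\Xi)$ be an embedding with interpretation $(Q,\Phi,\Gamma)$. For each $\sigma=(a\leq b)$ in $\Gamma$ take a new constant $g_\sigma$ and let $\sigma'=(a\leq b\odot g_\sigma)$. Put
\[
\Gamma'=\{\sigma':\sigma\in\Gamma\},\qquad C^E=C\cup\{g_\sigma:\sigma\in\Gamma\},\qquad R^E=R\cup\Gamma'.
\]
i) $(C^E,R^E,\Xi)$ is an embedding with the same interpretation and solutions.\\
ii) It is tight and explicit.\\
iii) For each solution $S$, the subalgebra of $F^E_S$ generated by $C$ is $F_S$.\\
iv) It is concise if and only if the original embedding is.\\
v) It is complete if and only if the original embedding is.
\end{theorem}

\begin{proof}
(i), (iii), (iv), (v) Any model for the constants $C$ becomes a model of $\Gamma'$ when each $g_\sigma$ is given the value of the sum of all the constants in $C$. So adding $\Gamma'$ to a set of sentences over $C$ changes neither its consistency nor its consequences over $C$. Apply this to $R\cup\{\Xi\}$ and $R\cup\gamma_S$ for (i), to $R^+\cup S$ for (iii), to $R\cup\gamma_S$ for (iv), and to $R$ for (v).

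(ii) Fix a solution $S$, and let $G_S=\{g_\sigma:\sigma\in S\}$ and $K=C^E-G_S$. Let $T$ be obtained from $R^+\cup\Gamma'$ by replacing $\sigma'$ with $\sigma$ for each $\sigma\in S$. Since $\sigma\vdash\sigma'$,
\[
F^E=F_{C^E}(R^+\cup\Gamma')\qquad\text{and}\qquad F^E_S=F_{C^E}(T).
\]
Theorem \ref{atoms}(i) gives two facts.

(a) \emph{$F^E$ and $F^E_S$ have the same atoms inside $K$.} Indeed, for $\sigma\in S$ a subset of $K$ does not contain $g_\sigma$, so it discriminates $\sigma'$ exactly when it discriminates $\sigma$.

(b) \emph{The singletons $\{g\}$, $g\in G_S$, are atoms of both models, and every other non-redundant atom of $F^E_S$ lies inside $K$.} The singletons are atoms because they meet no left-hand side. Let $\phi$ be an atom of $F_S^E$. As $T$ mentions only constants in $K$, the set $\phi\cap K$ is empty or an atom of $F_S^E$. Now $\phi$ is the union of $\phi\cap K$ and some of the singletons, so if it is non-redundant it equals one of these pieces.

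A singleton is never redundant. The redundancy of an atom depends only on the atoms it contains, so by (a) an atom inside $K$ is redundant in both models or in neither. With (b), this proves tightness. The atoms of $F^E$ inside $K$ and the singletons are atoms of $F^E_S$ and include all its non-redundant ones. They spawn $F^E_S$ by theorem \ref{atoms}(ii), so the embedding is explicit.
\end{proof}

The decomposition can also be seen in the presentation. Since $T$ is over $K$, the model $F^E_S$ is the free product of $F_K(T)$ and the free semilattice on $G_S$, and by (a) the factor $F_K(T)$ is $F^E$ grounded to $K$.

It remains to discard the atoms that are not needed.

\begin{lemma}\label{selection}
Let $T$ be a set of positive duples and $N$ a set of negative duples over $C$. If $T\cup N$ has a model, then it has an irreducible model $[A]$ where $A$ consists of at most $|N|$ non-redundant atoms of $F_C(T)$.
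\end{lemma}

\begin{proof}
As $T\cup N$ has a model, $T$ refutes no member of $N$, so $F_C(T)\models N$. By theorem \ref{atoms}(ii) we can choose, for each member of $N$, a non-redundant atom of $F_C(T)$ that discriminates it. Let $A$ be a minimal subset of the chosen atoms with $[A]\models N$. Its members respect $T$, so $[A]\models T$. Then every atom of $[A]$ is an atom of $F_C(T)$ by theorem \ref{atoms}(i), and the members of $A$ remain non-redundant in $[A]$.
\end{proof}

Theorem 24 of \cite{SE} is contained in parts (i), (ii), (iv) and (v) of the next theorem. Part (iii) is the version for models of $\gamma_S$.

\begin{theorem}\label{irreducible}
Let $S$ be a solution of an embedding $(C,R,\Xi)$ with interpretation $(Q,\Phi,\Gamma)$.\\
i) Every irreducible model of $R\cup S$ is an irreducible model of $R$.\\
ii) $R$ has an irreducible model $[A]$ that satisfies $S$, where $A$ consists of at most $|R^-|$ non-redundant atoms of $F_S$.\\
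iii) $R\cup\gamma_S$ has an irreducible model $[B]$, where $B$ consists of at most $|R^-|+|\Gamma-S|$ non-redundant atoms of $F_S$.\\
iv) If the embedding is tight, in particular if it was produced by theorem \ref{extension}, then $A$ and $B$ consist of non-redundant atoms of $F_C(R^+)$.\\
v) If $\Xi$ is positive, every model of $R\cup S$ satisfies $\Xi$ and $\Phi$. If in addition no other solution contains $S$, every such model satisfies $\gamma_S$.
\end{theorem}

\begin{proof}
(i) By \eqref{order}, removing atoms keeps the positive duples $S$ true. So a subset of the atoms that spawned a model of $R$ would spawn a model of $R\cup S$.

(ii) Apply lemma \ref{selection} with $T=R^+\cup S$ and $N=R^-$, and then use (i).

(iii) Apply it with the same $T$ and $N=R^-\cup\{\neg\sigma:\sigma\in\Gamma-S\}$.

(iv) This is the definition of tightness.

(v) The set $\gamma_S$ has a model and entails $\Xi$, so each disjunction of $\Xi$ contains a member of $S$. Hence $S\vdash\Xi$ and $R\cup S\vdash\Phi$. Let $M\models R\cup S$ and let $S^*\supseteq S$ be the set of members of $\Gamma$ true in $M$. Then $\gamma_{S^*}\vdash\Xi$ and $M\models R\cup\gamma_{S^*}$, so $S^*$ is a solution. If no other solution contains $S$, then $S^*=S$.
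\end{proof}

By (v), the two meanings of a model of $S$ agree when the scope sentence is positive and all solutions have the same size. This is the case in Sudoku, where a solution chooses one duple for each cell.

If one prefers not to adjoin the zero atom, and to admit only sets of atoms that cover $C$, lemma \ref{selection} needs one more choice. For each constant, choose also a smallest atom of $F_C(T)$ containing it. Such an atom exists because $C$ is an atom, and it is non-redundant by minimality. Then take $A$ minimal subject to covering $C$ and to $[A]\models N$. Theorem \ref{irreducible} follows as before, with the two size bounds increased by $|C|$.

\section{Context Constants}\label{context}

The proof of theorem \ref{extension} does not need a separate constant for each duple. This gives the sufficient condition for sharing context constants in theorem 25 of \cite{SE}. We do not treat the converse stated there.

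\begin{theorem}
Let $(C,R,\Xi)$ be an embedding with interpretation $(Q,\Phi,\Gamma)$, let $G$ be a finite set of new constants, and let $\Gamma'$ be any set of duples $a\leq b\odot g$ with $(a\leq b)\in\Gamma$ and $g\in G$. Suppose that for each solution $S$ there is a set $G_S\subseteq G$ with
\[
S=\{(a\leq b)\in\Gamma:(a\leq b\odot g)\in\Gamma'\text{ for some }g\in G_S\}.
\]
Then the five conclusions of theorem \ref{extension} hold for $C^E=C\cup G$ and $R^E=R\cup\Gamma'$.
\end{theorem}

\begin{proof}
Only the definition of $T$ changes. Obtain it from $R^+\cup\Gamma'$ by removing the duples that mention a constant of $G_S$ and adding $S$. By hypothesis the removed duples follow from $S$, and a subset of $K=C^E-G_S$ respects them exactly when it respects $S$. So $F^E_S=F_{C^E}(T)$, the set $T$ is over $K$, and fact (a) holds. The rest of the proof is unchanged.
\end{proof}

\section{Notation}

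We identify an atom with the set that \cite{SE,FAS} call its upper constant segment $U^c(\phi)$, so their relation $\phi<t$ is our $\phi\cap t\neq\emptyset$. They write $\ominus_C$ for the zero atom, $\varphi$ for the sentence $\Phi$, and $M^{|C}$ for the subalgebra generated by $C$. In their symbols tightness reads $F_S\sqsubset F_C(R^+)$. Our $F$ always stands for $F_C(R^+)$, whereas \cite{SE} uses that letter for the union of the freest solution models.

\end{document}
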